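# Linear-Size ABox Modules for Tame $\mathcal{SHIQ}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ABox module is a part of the data that preserves all class and property assertions about a given set $\mathbf S$ of individuals. Existing extraction methods for $\mathcal{SHIQ}$ give no size guarantee: on an ABox with $n$ individuals they may return order $n^2$ assertions for one individual. We fix a $\mathcal{SHIQ}$ TBox and call it *tame* if its consistency problem is not NP-hard in the size of the data, even after certain Horn axioms are added. For every tame TBox, an inclusion-minimal module can be extracted in polynomial time, and every such module has $O(|\mathbf S|\,n)$ assertions. This bound is optimal. Number restrictions, transitive roles and equality between individuals are all allowed. For $\mathcal{SHI}$, tameness says only that the consistency problem used for refutation tests is not NP-hard. Without tameness the bound can fail, even for an $\mathcal{ALCF}$ TBox with tractable instance checking over positive data. The proof rests on a common-loop theorem for finite algebras.

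**Keywords:** Ontology, ABox module, $\mathcal{SHIQ}$, data complexity, constraint satisfaction

## 1. Introduction

A description logic (DL) ontology $\mathcal K=(\mathcal T,\mathcal A)$ combines a terminology $\mathcal T$ with a set $\mathcal A$ of assertions. In data-intensive applications the TBox $\mathcal T$ is small and stable, the ABox $\mathcal A$ is large, and many queries concern only a few individuals. Such queries are best answered from a small part of $\mathcal A$.

Xu et al. (2013) formalized this part as an *ABox module* and proposed a tractable syntactic procedure for extracting modules in $\mathcal{SHIQ}$. Their aim was a small module made up of *module-essential* assertions, those that occur in a justification of a preserved fact. Their procedure may keep inessential assertions, and their evidence about size is experimental. Later datalog-based methods (Zhou et al., 2015; Armas Romero et al., 2016) cover more expressive logics, but they too guarantee neither minimality nor small size.

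Discarding the inessential assertions is not enough. Take the TBox $\{\exists R.A\sqsubseteq A\}$ and an ABox with $A(b)$ and all $R$-assertions between $n$ individuals. Almost every assertion lies on a simple path from $a$ to $b$, and so belongs to a justification of $A(a)$. A method that retains all justifications returns order $n^2$ assertions, although $O(n)$ suffice. For a Horn TBox like this one, it is enough to keep one derivation of each fact. That argument is lost once the TBox requires reasoning by cases, since different cases may need different assertions.

This paper shows that a linear bound follows from tractability itself, in the robust form that we call tameness. The contributions are as follows.

1. For every fixed tame $\mathcal{SHIQ}$ TBox, we extract an inclusion-minimal module in polynomial time and prove that every such module has $O(|\mathbf S|\,n)$ assertions (Theorem 3.1). On consistent ontologies these modules contain only module-essential assertions.
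2. We show that the result applies to every Horn-$\mathcal{SHIQ}$ TBox, and to every $\mathcal{SHI}$ TBox whose refutation tests have a consistency problem that is not NP-hard (Proposition 3.3).
3. We show that the bound is optimal, and that tractable instance checking over positive data does not imply it (Section 7).

## 2. Preliminaries

### 2.1. Description Logic $\mathcal{SHIQ}$

We use the standard syntax and semantics (Horrocks et al., 2000), without the unique name assumption. Roles include inverse roles, and $\sqsubseteq^*$ is the reflexive and transitive subrole relation.

Throughout, $\mathcal T$ is a fixed satisfiable TBox. Complexity is measured in the size of the data, and constants may depend on $\mathcal T$. An ABox is a finite set of assertions $A(x)$, $\neg A(x)$, $R(x,y)$ and $x\not\approx y$ over the concept names and roles of the TBox. A complex concept must be named in the TBox before it is asserted.

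Let $\mathcal T^+$ extend $\mathcal T$ by $Z_R\sqsubseteq\forall R.X_R$ for every role $R$, with fresh names $Z_R,X_R$. Entailment then reduces to *refutation tests* with respect to $\mathcal T^+$:

- $\mathcal K\models A(a)$ iff $\mathcal A\cup\{\neg A(a)\}$ is inconsistent;
- $\mathcal K\models R(a,b)$ iff $\mathcal A\cup\{Z_R(a),\neg X_R(b)\}$ is inconsistent.

**Definition 2.1 (Normal TBox).** A TBox is *normal* if it consists of role inclusions, concept inclusions without roles, and axioms
$$A\sqsubseteq\forall R.B,\qquad A\sqsubseteq{\geq}k\,R.B,\qquad A\sqsubseteq{\leq}k\,R.B,$$
where $A,B$ are concept names. It has no transitivity axioms.

By structural transformation and elimination of transitivity (Hustadt et al., 2007; Kazakov, 2009), we fix a normal TBox $\mathcal T^\circ$ with two properties:

- Every model of $\mathcal T^+$ expands to a model of $\mathcal T^\circ$.
- Every model of $\mathcal T^\circ$ becomes a model of $\mathcal T^+$ when each role $R$ is enlarged by the pairs joined by a nonempty $S$-path, for all transitive $S\sqsubseteq^*R$.

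The auxiliary names of $\mathcal T^\circ$ are never allowed in ABoxes, so $\mathcal T^+$ and $\mathcal T^\circ$ have the same consistency problem. If $\mathcal T$ is in $\mathcal{SHI}$, we take $\mathcal T^\circ$ without at-most axioms. If $\mathcal T$ is in Horn-$\mathcal{SHIQ}$, we take it Horn: its role-free axioms are Horn clauses and its at-most axioms have $k\le1$.

### 2.2. Other Definitions

Consider a model of a normal TBox $\mathcal N$. The *type* of an element is the set of concept names containing it, and $\Theta$ is the finite set of types that occur in models of $\mathcal N$. The *link* of $(u,v)$ is the set of roles containing this pair. If it is nonempty, $v$ is a *neighbor* of $u$. Whether the axioms hold at $u$ depends only on its type and on the multiset of links and types of its neighbors.

A pair of types $(s,t)$ is *free for $R$* if the following holds for all $S$ with $R\sqsubseteq^*S$, and likewise for $R^-$ and $(t,s)$:

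- every axiom $A\sqsubseteq\forall S.B$ with $A\in s$ has $B\in t$;
- no axiom $A\sqsubseteq{\leq}k\,S.B$ has $A\in s$ and $B\in t$.

An element $v$ is *counted at* $u$ if some axiom $A\sqsubseteq{\leq}k\,S.B$ has $u\in A$, $v\in B$ and $(u,v)\in S$. At most $K$ elements are counted at $u$, where $K$ is the sum of the numbers in the at-most axioms. Put $L=2K+1$. We use four facts about models.

- **(M1)** A disjoint union of models is a model.
- **(M2)** The non-backtracking walks from $u$ form a tree-shaped model, the *unravelling* at $u$. Given a model of an ABox, keep its named elements and their mutual links, and attach to each the subtrees of its unravelling that belong to unnamed neighbors. The result is again a model, called a *forest model*.
- **(M3)** Adding $R$-edges, together with their superroles, between elements whose types are free for $R$ gives a model with the same types.
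- **(M4)** Let $u_1,\dots,u_L$ be distinct, let $v_1,\dots,v_L$ be distinct, and let every $(u_i,v_j)$ be an $R$-edge. Then the types of some $(u_i,v_j)$ are free for $R$.

The first three follow from the local form of the axioms. For (M4), an edge whose types are not free has one end counted at the other, and this happens for at most $2KL<L^2$ pairs.

A relation on $\Theta$ is *definable* if it is the set of type tuples that a fixed tuple of individuals takes in the models of some ABox.

### 2.3. Algebraic Tools

An operation $w$ of arity at least two is a *weak near-unanimity operation* (WNU) if
$$w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).$$

- **(A0)** The constraint satisfaction problem (CSP) over a finite set of relations on a finite domain is in P if a WNU preserves the relations, and is NP-complete otherwise (Bulatov et al., 2005; Maróti and McKenzie, 2008; Bulatov, 2017; Zhuk, 2020).

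All algebras below are finite and idempotent. Such an algebra is *Taylor* if it has a WNU term operation, and *minimal Taylor* if moreover no proper term reduct is Taylor.

In this paper absorption is always ternary. A nonempty subuniverse $U$ *absorbs* $B$ if some term operation $m$ maps $U\times U\times B$, $U\times B\times U$ and $B\times U\times U$ into $U$. Absorption passes to images under surjective homomorphisms and to nonempty preimages under homomorphisms. An algebra is *absorption-free* if no proper subuniverse absorbs it.

A relation is *subdirect* if it projects onto each factor. We view a binary relation as a bipartite graph with a left and a right side.

- **(A1)** A connected subdirect subalgebra of $B\times F$, where $B$ and $F$ are absorption-free Taylor algebras, equals $B\times F$. This is Zhuk's form of the absorption theorem of Barto and Kozik (2012); see Brady (2022, Sections 3.10–3.11).
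- **(A2)** Let $Q$ be a subdirect subalgebra of $B\times F$, with $F$ Taylor and absorption-free. If $\{b:\{b\}\times F\subseteq Q\}$ is nonempty, it absorbs $B$ (Zhuk, 2020; Barto et al., 2021, Proposition 4.3).
- **(A3)** Every Taylor algebra has a minimal Taylor reduct. Subalgebras, quotients and finite powers of minimal Taylor algebras are minimal Taylor. In a minimal Taylor algebra, one ternary term witnesses all absorptions (Barto et al., 2021, Propositions 5.2 and 5.4, Theorem 5.22).

By (A3), nonempty intersections of absorbing subuniverses of a minimal Taylor algebra are absorbing. They also have the *Helly property*: pairwise intersecting ones have a common element. For three sets, apply the common term to elements of the three pairwise intersections. The general case follows by induction.

## 3. ABox Modules and Tame TBoxes

**Definition 3.1 (ABox Module).** Let $\mathbf S$ be a nonempty finite set of individuals. A set $\mathcal M\subseteq\mathcal A$ is a *module* for $\mathbf S$ if $(\mathcal T,\mathcal M)$ entails every assertion $A(a)$ or $R(a,b)$ with $a\in\mathbf S$ that $(\mathcal T,\mathcal A)$ entails. Here $A$ is a concept name and $b$ is any individual. A module is *minimal* if no proper subset is a module.

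For consistent ontologies this is the notion of Xu et al. Each assertion of a minimal module is then needed for some preserved fact, so it is module-essential. We use classical entailment, so the modules of an inconsistent ABox are its inconsistent subsets.

Our hypothesis concerns two ways of adding Horn axioms. One copies types from one individual to another, and the other combines the outcomes of several tests.

**Definition 3.2 (Admissible Extension).** An *admissible extension* is a TBox obtained from $\mathcal T^\circ$ by zero or more of the following steps. The symbols that they introduce are fresh and may be used in ABoxes.

1. *Copy step.* Add a role $E$ and the axioms $A\sqsubseteq\forall E.A$ and $A\sqsubseteq\forall E^-.A$ for all current concept names $A$.
2. *Probe step.* Add finitely many probes, each with its own names. For a current role $R$, an *edge probe* is an axiom $Z\sqsubseteq\forall R.X$ and a *path probe* is an axiom $X\sqsubseteq\forall R.X$. An *equality probe* is just a name $X$. Add also $X\sqsubseteq\forall P_X.Y$ for each probe, and
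$$Y\sqsubseteq\forall P'.Y',\qquad Y\sqsubseteq\forall P''.Y'',\qquad Y'\sqcap Y''\sqsubseteq Y.$$

**Definition 3.3 (Tameness).** $\mathcal T$ is *tame* if no admissible extension has an NP-hard ABox consistency problem.

**Theorem 3.1.** *Let $\mathcal T$ be a tame $\mathcal{SHIQ}$ TBox. There is a constant $c$ such that, for all $\mathcal A$ and $\mathbf S$:*

1. *a minimal module for $\mathbf S$ can be computed in time polynomial in $|\mathcal A|+|\mathbf S|$;*
2. *every minimal module $\mathcal M$ for $\mathbf S$ has at most $c\,|\mathbf S|\,n$ assertions, where $n$ is the number of individuals occurring in $\mathcal M$ or $\mathbf S$.*

The proof is completed in Section 5. We first record what the two steps provide.

*Gluing.* After a copy step, $E(x,y)$ forces $x$ and $y$ to have the same type, and we say that it *ties* them. Suppose an ABox consists of pieces on disjoint sets of individuals, together with ties. By (M1) and (M3), models of the pieces that agree on the types of tied individuals combine into a model of the whole.

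*Combining tests.* For path and equality probes, put $Z=X$. Fix some assertions $Z(u)$, and call these individuals $u$ the *sources* of the probe. An edge probe *marks* the $R$-successors of its sources. A path probe marks everything reachable from them by a possibly empty $R$-path. An equality probe marks the sources themselves.

Let $\varphi$ be built with $\wedge,\vee$ from statements "the individual $v$ is marked by the probe $X$". There is an ABox $\mathcal D_\varphi$, of size linear in $\varphi$ and the number of sources, such that for every ABox $\mathcal D$ over the old symbols,
$$\mathcal D\cup\mathcal D_\varphi\text{ is consistent}\iff\varphi\text{ is false in some model of }\mathcal D.\tag{1}$$
To build it, take the source assertions and a fresh individual $g$ for each subformula. Then add:

- $P_X(v,g)$ for a basic statement;
- $P'(g_1,g)$ and $P''(g_2,g)$ for a conjunction of $g_1,g_2$;
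- $P'(g_i,g)$ and $P''(g_i,g)$, for $i=1,2$, for a disjunction;
- $\neg Y(g)$ for $\varphi$ itself.

In any model the individuals of true subformulas lie in $Y$, which gives one direction of (1). For the other, place the fresh individuals in disjoint copies of the given model and interpret the new symbols minimally.

Call $x\approx y$ and $R(x,y)$ *atoms*. Tameness enters the proof only through the next proposition.

**Proposition 3.2.** *If $\mathcal T$ is tame, every admissible extension has the following properties.*

- **(P)** *Every finite set of definable relations is preserved by a WNU on $\Theta$.*
- **(C)** *For every consistent ABox and finite set of individuals, there is a model in which only the entailed atoms hold among these individuals. We call it a generic model.*

*Proof.* For (P), the CSP over the given relations reduces to consistency after a copy step. Use one individual for each variable, and for each constraint tie a fresh copy of the defining ABox to its variables. The reduction is correct by gluing, so (A0) gives a WNU.

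If (C) fails for $\mathcal D$, then $\mathcal D$ entails a disjunction $\alpha_1\vee\dots\vee\alpha_r$ of non-entailed atoms. Choose it minimal. Then $r\ge2$, and each $\alpha_i$ is the only true disjunct in some model. We reduce SAT to consistency after a probe step.

Given a CNF formula, take a disjoint copy $\mathcal D^p$, with atoms $\alpha_i^p$, for each variable $p$. Let
$$\varphi=\bigvee_p\bigvee_{i\ge3}\alpha_i^p\ \vee\bigvee_{\text{clauses }\kappa}\Big(\bigwedge_{p\in\kappa}\alpha_1^p\wedge\bigwedge_{\neg p\in\kappa}\alpha_2^p\Big).$$
Use one edge or equality probe for each $i$, with the first arguments of all the $\alpha_i^p$ as sources. Let $\varphi'$ result from replacing each $\alpha_i^p$ by the statement that probe $i$ marks its second argument. Then $\varphi$ implies $\varphi'$, and the two agree in any disjoint union of models of the $\mathcal D^p$.

Given a satisfying assignment, choose for $\mathcal D^p$ a model with only $\alpha_2^p$ true if $p$ is true, and with only $\alpha_1^p$ true otherwise. Their union falsifies $\varphi'$. Conversely, suppose a model falsifies $\varphi'$. It falsifies $\varphi$, so each copy satisfies $\alpha_1^p$ or $\alpha_2^p$. Making $p$ true exactly when $\alpha_1^p$ fails then satisfies every clause. By (1), consistency is NP-hard, a contradiction. ∎

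**Proposition 3.3.** *A $\mathcal{SHI}$ TBox $\mathcal T$ is tame iff consistency with respect to $\mathcal T^+$ is not NP-hard. For a Horn-$\mathcal{SHIQ}$ TBox, all admissible extensions satisfy (P) and (C), so the conclusions of Theorem 3.1 hold with no complexity assumption.*

*Proof.* Without at-most axioms, the types of every edge are free. By (M1)–(M3), an ABox is then consistent iff it has no assertion $x\not\approx x$ and admits an assignment of types that satisfies its class assertions and is free for its role assertions. In that case it has a forest model in which individuals are distinct and their mutual links are generated by the role assertions. So inequalities can be checked and dropped.

We show that consistency after each step reduces in polynomial time to consistency before it. After a copy step, merge tied individuals and delete the ties.

After a probe step, test the old part of the ABox. Then apply the new axioms as Horn rules along the asserted edges and their superroles, and check that no negated assertion is contradicted. Both tests are necessary. They are sufficient because, in the forest model above with the asserted new edges added, the least interpretation of the new names derives nothing further about individuals. Indeed, the new roles have no edges in the trees, and a path probe can return from a tree only to the root at which it entered.

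In the Horn case every admissible extension is Horn, so the models of an ABox are closed under finite direct products. A product of countermodels to the non-entailed atoms gives (C). Types intersect in a product, so intersection is a WNU as required in (P). ∎

**Remark 3.1.** If consistency for $\mathcal T^+$ is NP-hard, so is the extraction of minimal modules for $\mathcal T^+$ from arbitrary ABoxes. For a fresh individual $a$, the empty set is a module for $\{a\}$ exactly when the ABox is consistent. In this sense the hypothesis is necessary for $\mathcal{SHI}$.

## 4. Small Refutations in Equality-Free Ontologies

### 4.1. Strategy

By the refutation tests, the main task is to find a small inconsistent subset of an inconsistent ABox. Without at-most axioms, a role assertion is just a binary constraint on the types of its two individuals.

Such a constraint yields implications between statements of the form "the type of $x$ lies in $\Sigma$", and there are only $O(n)$ of these statements. Whenever the implications form a cycle, we keep the constraints on it. This makes the statements on the cycle equivalent, so only $O(n)$ constraints are ever kept. The difficulty is to show that the process cannot stop before the kept constraints are inconsistent. This is the purpose of the next theorem.

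### 4.2. A Common-Loop Theorem

Let $\mathcal R$ be a family of binary relations on a finite nonempty set $G$. A *pattern* is a finite sequence of members of $\mathcal R$ and their inverses. We write $pq$ for concatenation and $p^{-1}$ for the reversed pattern with each relation inverted.

The set $U+p$ consists of the ends of the walks of pattern $p$ that start in $U$. For walks inside $B\subseteq G$ we write $U+_Bp$. Call $B$ *balanced* if, for every $R\in\mathcal R$ and $g\in B$, the left and right copies of $g$ are connected in the graph $R\cap B^2$. In a balanced set, walks of every pattern start and end at every element.

**Theorem 4.1.** *Suppose that a WNU on $G$ preserves $\mathcal R$, that $G$ is balanced, and that for all nonempty $U\subseteq G$ and all patterns $p,q$,*
$$U+pq\subseteq U\ \Longrightarrow\ U\cap(U+p)\neq\emptyset.\tag{W}$$
*Then some $g\in G$ satisfies $(g,g)\in R$ for every $R\in\mathcal R$.*

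We need four lemmas. In them, $G$ is a minimal Taylor algebra, the members of $\mathcal R$ are subalgebras of $G^2$, and all other algebras are quotients of subalgebras of powers of $G$.

**Lemma 4.2.** *Let $R'$ absorb a binary relation $R$. If two vertices incident with $R'$ are connected in $R$, they are connected in $R'$.*

*Proof.* After moving one of them along an $R'$-edge if necessary, the vertices $u,v$ lie on the same side. Let $\pi$ be an $R$-walk from $u$ to $v$. Let $\bar u,\bar v$ be back-and-forth $R'$-walks of the same length at $u$ and at $v$. If $m$ witnesses the absorption, then $m(\pi,\bar u,\bar u)$, $m(\bar v,\pi,\bar u)$ and $m(\bar v,\bar v,\pi)$ are $R'$-walks. Together they lead from $u$ to $v$. ∎

**Lemma 4.3.** *Let $B$ be a balanced absorption-free subalgebra of $G$. Every block $C$ of a maximal proper congruence $\sigma$ of $B$ is balanced.*

*Proof.* Fix a member $R$ of $\mathcal R$, restricted to $B$. Since $B$ is balanced, the components of $R$ induce the same congruence $\alpha$ on both sides. If $\alpha\subseteq\sigma$, then $R\cap C^2$ is a union of components, and we are done.

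Otherwise $\alpha\vee\sigma=B^2$. The quotient $F=B/\sigma$ is absorption-free, and $\{(g,g'/\sigma):(g,g')\in R\}$ is connected. By (A1) this relation is $B\times F$. The same holds for $R^{-1}$. Thus every vertex has neighbors in every block of $\sigma$.

Delete first the right vertices outside $C$, and then the left vertices outside $C$. We show that neither deletion disconnects surviving vertices. Let $H$ be the untouched side, which is $B$ the first time and $C$ the second time. Just before the deletion, every vertex of $H$ has neighbors in every block.

Let $\rho\subseteq H^2$ consist of the pairs with a common neighbor, and let $\rho'$ consist of the pairs with a common neighbor in every block. Both contain the diagonal. Apply (A2) to the relation that joins each pair in $\rho$ to the blocks of its common neighbors. It shows that $\rho'$ absorbs $\rho$.

By Lemma 4.2, connected vertices of $H$ are joined by a chain of pairs in $\rho'$, and hence by a path through $C$. The surviving vertices of the other side keep all their edges to $H$, so they stay connected too. ∎

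Call a relation *semisimple* if it is a subdirect product of finitely many absorption-free algebras, each of which is simple or has one element.

**Lemma 4.4.** *Fixing one coordinate of a semisimple relation gives a semisimple relation. Every semisimple relation is absorption-free.*

*Proof.* Consider the projection to two nontrivial factors. Its components induce congruences on both factors with equally many blocks. By simplicity, it is either connected or the graph of a bijection. In the first case it is the full product, by (A1). So after one coordinate is fixed, each other projection is the whole factor or a single element. This proves the first claim.

For the second, use induction on the size of the relation $P$. Let $Q$ absorb $P$, and choose a nontrivial factor. Then $Q$ projects onto this factor. It therefore meets and absorbs each fiber over the factor. The fibers are smaller and semisimple, so $Q$ contains them all. ∎

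A *reduction chain* is a sequence $G=B_0\supsetneq\dots\supsetneq B_k$ of balanced subalgebras in which every step is of one of two kinds:

- an *absorption step*, where $B_{i+1}$ absorbs $B_i$;
- a *quotient step*, where $B_i$ is absorption-free and $B_{i+1}$ is a block of a maximal proper congruence $\sigma_i$.

**Lemma 4.5.** *Let $U$ absorb the last member $B_k$ of a reduction chain. If a walk of pattern $p$ leads from $U$ to $U$ in $G$, then one does so inside $B_k$.*

*Proof.* Suppose that such a walk exists inside $B_i$, with $i<k$. We find one inside $B_{i+1}$.

For $i\le j\le k$, let $\Pi_j$ be the algebra of walks of pattern $p$ inside $B_i$ with both ends in $B_j$. Consider three subalgebras of $\Pi_k$:

- $\Pi^{\rm s}$, the walks that start in $U$;
- $\Pi^{\rm t}$, the walks that end in $U$;
- $\Pi'$, the walks inside $B_{i+1}$.

The first two absorb $\Pi_k$, and they intersect by assumption. Each meets $\Pi'$, because $B_k$ is balanced. If step $i$ is an absorption step, then $\Pi'$ also absorbs $\Pi_k$, and the Helly property gives the required walk.

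Suppose that step $i$ is a quotient step. Let $f$ map a walk to the tuple of $\sigma_i$-blocks of its vertices. We show by induction on $j$ that $f(\Pi_j)$ is semisimple. This holds for $j=i$, since $B_i$ is balanced.

If step $j$ is an absorption step, then $f(\Pi_{j+1})$ absorbs $f(\Pi_j)$, and the two are equal by Lemma 4.4. If step $j$ is a quotient step, append to $f$ the $\sigma_j$-blocks of the two ends. Since $B_j$ is balanced, the image of $\Pi_j$ is still semisimple. Fixing both new coordinates to $B_{j+1}$ and then dropping them yields $f(\Pi_{j+1})$, which is semisimple by Lemma 4.4.

Hence $f(\Pi_k)$ is absorption-free, so it equals its absorbing subuniverse $f(\Pi^{\rm s}\cap\Pi^{\rm t})$. It contains the tuple whose entries are all $B_{i+1}$, since there are walks inside $B_k$. A preimage of this tuple in $\Pi^{\rm s}\cap\Pi^{\rm t}$ is the required walk. ∎

*Proof of Theorem 4.1.* Let $r$ retract the structure $(G;\mathcal R)$ onto a core. The core is balanced, because $r$ maps paths to paths. It satisfies (W): if $U$ is closed under $pq$ in the core, then $r^{-1}(U)$ is closed under $pq$ in $G$, and $r$ carries the conclusion back.

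Composing the WNU with $r$ gives a WNU on the core. Its restriction to the diagonal is an automorphism, and composing with the inverse makes the WNU idempotent. By (A3), we may therefore assume that $G$ is a minimal Taylor algebra preserving $\mathcal R$.

A balanced singleton is a common loop. So it suffices to extend any reduction chain whose last member $B$ has more than one element. If $B$ is absorption-free, Lemma 4.3 does this.

Otherwise, note that $U+_Bp$ absorbs $B$ whenever $U$ does. Call an absorbing subuniverse $U$ *recurrent* if it meets $U+_Bp$ for every $p$.

We first find a proper recurrent one. Among the proper absorbing subuniverses, choose $U$ in a terminal strong component of the transitions $U\mapsto U+_Bp$. Given $p$, either $U+_Bp=B$, which meets $U$, or $U+_Bpq=U$ for some $q$. In the second case, apply (W) to $\bigcup_{j\ge0}(U+(pq)^j)$. It gives $i,j$ such that $U+(pq)^i$ meets $U+(pq)^jp$. So a walk of pattern
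$$(pq)^i\,\big((pq)^jp\big)^{-1}$$
leads from $U$ to $U$ in $G$. By Lemma 4.5 there is such a walk inside $B$. Its vertex after $(pq)^i$ lies in both $U$ and $U+_Bp$. Thus $U$ is recurrent.

Let $C\subseteq U$ be a minimal recurrent subuniverse. Let $C'=C+_BR$, where $R$ or $R^{-1}$ belongs to $\mathcal R$. For a pattern $p$, consider four conditions on walks of pattern $p$ inside $B$: starting in $C$, starting in $C'$, ending in $C$, and ending in $C'$.

Each condition defines an absorbing subuniverse of the algebra of these walks. Two conditions on the same end can be met together, since $C\cap C'\ne\emptyset$. Two on opposite ends can be met together by the recurrence of $C$ for $p$, $Rp$, $pR^{-1}$ or $RpR^{-1}$. By the Helly property, all four can be met together.

Hence $C\cap C'$ is recurrent, and minimality gives $C\subseteq C'$. This says that every member of $\mathcal R$ restricts to a subdirect relation on $C$. That restriction absorbs the restriction to $B$, so $C$ is balanced by Lemma 4.2. It extends the chain. ∎

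### 4.3. Selecting Role Assertions

**Proposition 4.6.** *Let $|\Theta|=d$, $|V|=n\ge1$ and $G\subseteq\Theta^V$. Let $\mathcal E$ be a set of binary constraints, each of the form $(g_x,g_y)\in P$. Suppose that one WNU on $\Theta$ preserves $G$ and all the relations $P$. If no tuple of $G$ satisfies $\mathcal E$, the same is true for some subset of at most $2^{d+1}n$ constraints.*

*Proof.* We build a set $\mathcal F\subseteq\mathcal E$, starting from the empty set. Let $G_{\mathcal F}$ be the set of tuples in $G$ that satisfy $\mathcal F$, and put
$$\mathcal L_{\mathcal F}=\big\{\{g\in G_{\mathcal F}:g_x\in\Sigma\}\ :\ x\in V,\ \Sigma\subseteq\Theta\big\}.$$
This family has at most $2^dn$ members. When $\mathcal F$ grows, each member is replaced by its intersection with the new $G_{\mathcal F}$.

For a constraint $e$ with variables $x,y$ and relation $P$, define
$$R_e=\{(g,g')\in G_{\mathcal F}^2:(g_x,g'_y)\in P\}.$$
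The loops of $R_e$ are the tuples that satisfy $e$. Every set $U+R_e^{\pm1}$ belongs to $\mathcal L_{\mathcal F}$ and contains the tuples of $U$ that satisfy $e$. Consider the digraph on $\mathcal L_{\mathcal F}$ with arcs $U\to U+R_e^{\pm1}$. While $G_{\mathcal F}\ne\emptyset$, apply either of two rules.

1. If $G_{\mathcal F}+R_e^{\pm1}\neq G_{\mathcal F}$, add $e$. These two members of $\mathcal L_{\mathcal F}$ become equal.
2. If there is a directed cycle through $\ell\ge2$ distinct sets, add one constraint for each of its arcs. The $\ell$ sets become equal.

Each rule decreases $|\mathcal L_{\mathcal F}|$ and adds at most two constraints per unit of decrease. So the process stops with $|\mathcal F|\le2^{d+1}n$.

Suppose that it stops with $G_{\mathcal F}\neq\emptyset$. We check the hypotheses of Theorem 4.1. The WNU acts coordinatewise on $G_{\mathcal F}$ and preserves each $R_e$. Each $R_e$ is subdirect, since rule 1 does not apply.

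If $U,U'$ are the two sides of a component of $R_e$, then $U\to U'\to U$. Hence $U=U'$, and $G_{\mathcal F}$ is balanced.

For (W), let $U\ne\emptyset$ satisfy $U+pq\subseteq U$, with $p$ nonempty. The sets $U+(pq)^j$ decrease to a nonempty $U^*\in\mathcal L_{\mathcal F}$ with $U^*+pq=U^*$. Since rule 2 does not apply, $U^*+p=U^*$. Thus $U^*\subseteq U\cap(U+p)$.

Theorem 4.1 now gives a tuple that satisfies all of $\mathcal E$, a contradiction. ∎

## 5. Module Extraction with Equality

At-most axioms can force individuals to be equal, so role assertions are no longer independent constraints on types. We show that only $O(n)$ of them are needed for more than their effect on types. In this section every admissible extension is assumed to satisfy (P) and (C).

### 5.1. Small Inconsistent Subsets

**Proposition 5.1.** *Fix an admissible extension $\mathcal N$. Every inconsistent ABox $\mathcal D$ with $n$ individuals has an inconsistent subset of size $O(n)$.*

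*Proof.* Extend $\mathcal N$ by a copy step. For $\mathcal J\subseteq\mathcal D$, define $\widehat{\mathcal J}$ as follows. Start from $\mathcal J$, and for every role assertion $e=R(x,y)$ of $\mathcal D$ add a fresh edge $R(x_e,y_e)$, with $x_e$ tied to $x$ and $y_e$ tied to $y$. This imposes the effect of $e$ on types without giving $x$ or $y$ a new $R$-neighbor.

Let $P_e$ be the set of type pairs of $(x,y)$ in the models of $\widehat{\mathcal J}$. Start with $\mathcal J$ equal to the $O(n)$ class assertions of $\mathcal D$, and repeat the following step for as long as $\widehat{\mathcal J}$ is consistent and the step applies.

> Add to $\mathcal J$ an assertion $e=R(x,y)$ of $\mathcal D$ such that $\widehat{\mathcal J}$ does not entail $e$ and no pair in $P_e$ is free for $R$.

*There are $O(n)$ steps.* Consider a step, and let $P$ be the value of $P_e$ just before it. Form an ABox $\mathcal H$ with edges $R(u_i,v_j)$ for $1\le i,j\le L$. For each $(i,j)$, add a fresh copy of $\widehat{\mathcal J}$ whose $x$ and $y$ are tied to $u_i$ and $v_j$.

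In every model of $\mathcal H$, the types of each $(u_i,v_j)$ lie in $P$. Conversely, by gluing, any elements $u_i,v_j$ of a model that have these edges and have type pairs in $P$ extend to a model of $\mathcal H$. In particular $\mathcal H$ is consistent: take all $u_i=x_e$ and all $v_j=y_e$ in a model of $\widehat{\mathcal J}$.

By (M4), every model of $\mathcal H$ identifies two of the $u_i$ or two of the $v_j$. By (C), one such equality is entailed. Suppose that it is $v_j\approx v_{j'}$. Then, in every model of the TBox,
$$R(u,v),\ R(u,v'),\ \text{both type pairs in }P\quad\Longrightarrow\quad v=v'.\tag{2}$$
To see this, set all $u_i=u$, set $v_j=v$, and let the remaining right-hand individuals be $v'$. Label the step $(x,R,P)$. If the entailed equality is between two of the $u_i$, argue symmetrically and use the label $(y,R^-,P^{-1})$. There are $O(n)$ labels.

Suppose that a step repeats a label. Up to inversion, it adds $R(x,y')$ after an earlier step added $R(x,y)$. Since $\widehat{\mathcal J}$ only grows, both type pairs remain in $P$. By (2), $y\approx y'$ is entailed after the step. It was not entailed before, since otherwise $R(x,y')$ would have been. So the step decreases the number of classes of entailed equality among the individuals of $\mathcal D$. This can happen at most $n-1$ times.

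*At most one more assertion makes $\widehat{\mathcal J}$ inconsistent.* Suppose that the process stops with $\widehat{\mathcal J}$ consistent. We claim that $\widehat{\mathcal J}$ entails $x\approx y$ for some inequality $x\not\approx y$ of $\mathcal D$. Assume otherwise.

For each non-entailed $e=R(x,y)$ in $\mathcal D$, add fresh edges $R(u^e_i,v^e_j)$ for $1\le i,j\le L$, with all $u^e_i$ tied to $x$ and all $v^e_j$ tied to $y$. Every model of $\widehat{\mathcal J}$ extends to this larger ABox, by putting $u_i^e=x_e$ and $v_j^e=y_e$.

For any one such $e$, some model of $\widehat{\mathcal J}$ gives $(x,y)$ types that are free for $R$, because the process has stopped. By (M1) and (M3), that model also extends with the $u_i^e,v_j^e$ all distinct. So the larger ABox entails no equality among them, and no equality that contradicts an inequality of $\mathcal D$.

Take a generic model of the larger ABox. It satisfies the class assertions and inequalities of $\mathcal D$. By (M4), the types of every non-entailed role assertion of $\mathcal D$ are free. Inserting these edges by (M3) gives a model of $\mathcal D$, a contradiction. This proves the claim, and we add the inequality to $\mathcal J$.

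*Selecting the remaining assertions.* Now $|\mathcal J|=O(n)$ and $\widehat{\mathcal J}$ is inconsistent. Let $G$ be the relation that $\mathcal J$ defines on the individuals of $\mathcal D$. To each $R(x,y)\in\mathcal D$ attach the constraint on $x,y$ whose relation is defined by a single $R$-edge between two fresh individuals.

A tuple of $G$ that satisfied all these constraints would give a model of $\widehat{\mathcal J}$ by gluing. By (P) and Proposition 4.6, $O(n)$ of the constraints exclude all of $G$. Their role assertions, together with $\mathcal J$, form the required subset. ∎

### 5.2. Deciding Consistency

Tameness excludes NP-hardness, which by itself does not provide an algorithm. We now give one.

**Proposition 5.2.** *For each admissible extension $\mathcal N$, consistency is decidable in polynomial time.*

*Proof.* Extend $\mathcal N$ by an equality probe and an edge probe for each role, and then by a copy step. The *denial* of an atom with arguments $x,y$ is the ABox $\{Z(x),\neg X(y)\}$ for the corresponding probe. An ABox entails the atom iff adding its denial makes it inconsistent.

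Keep the input $\mathcal D$ closed under inverses and role inclusions. A *star* is given by an individual $x$ and a set of at most $K+1$ of its neighbors in $\mathcal D$. It has a fresh center $c$ tied to $x$ and, for each chosen $y$, a fresh leaf $\ell_y$ tied to $y$. Its edges are the $R(c,\ell_y)$ with $R(x,y)\in\mathcal D$. Let $\mathcal D^\star$ consist of the class assertions of $\mathcal D$ and all its stars.

If $\mathcal D$ is consistent, so is $\mathcal D^\star$: interpret centers and leaves as the original individuals and $E$ as the identity. By gluing, consistency of $\mathcal D^\star$ is a CSP instance of polynomial size over a fixed finite set of definable relations. By (P) and (A0), it can be decided in polynomial time. The algorithm is as follows.

1. If $\mathcal D$ contains some $x\not\approx x$, or $\mathcal D^\star$ is inconsistent, reject.
2. Consider each role atom not in $\mathcal D$ and each equality between distinct individuals. If its denial $\delta$ makes $(\mathcal D\cup\delta)^\star$ inconsistent, add the atom or merge the two individuals, and return to step 1.
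3. If there is no such atom, accept.

Step 2 enforces only entailed atoms, so rejection is correct. There are fewer than $n$ merges, and $O(n^2)$ additions between merges, so the running time is polynomial.

Suppose that the algorithm accepts. Ties copy the probe names to the centers and leaves. Hence the models of the ABoxes $(\mathcal D\cup\delta)^\star$ show that $\mathcal D^\star$ entails no equality between two leaves of a star, and no additional role of $\mathcal N$ between a center and one of its leaves. Take a generic model of $\mathcal D^\star$ and restrict it to the symbols of $\mathcal N$. In every star, the leaves are distinct and their links to the center are exactly those given by $\mathcal D$.

Whether $\ell_y$ is counted at the center of a star of $x$ therefore depends only on $x$ and $y$. Let $N_x$ be the set of neighbors $y$ for which it is. Then $|N_x|\le K$, since otherwise some star would have $K+1$ distinct counted leaves.

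For each $x$, unravel the model at the center of the star given by $x$ and $N_x$, and cut off the subtrees belonging to its leaves. Take the disjoint union of these trees, interpret $x$ as the root of its tree, and join the roots by the links of $\mathcal D$.

Each cut child of a root $x$ has been replaced by a neighbor with the same link and type. Any other new neighbor $y$ is not counted at $x$, and it respects the universal restrictions at $x$, as the star with the single leaf $\ell_y$ shows. Nothing has changed at the other tree nodes. So this is a model of $\mathcal N$. All individuals are distinct in it, and it satisfies $\mathcal D$. ∎

### 5.3. Extracting the Module

An individual may have order $n$ entailed property assertions. A separate refutation for each would give only a quadratic bound, so we preserve them together.

*Proof of Theorem 3.1.* Let $n$ count the individuals in $\mathcal A$ and $\mathbf S$. We first show that some module has size $O(|\mathbf S|\,n)$. For inconsistent $\mathcal A$ this is Proposition 5.1, so assume that $\mathcal A$ is consistent.

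Fix $a\in\mathbf S$. There are $O(1)$ entailed assertions of the forms $A(a)$ and $R(a,a)$. Apply Proposition 5.1 to the refutation test of each, and retain the selected assertions that belong to $\mathcal A$.

Next extend $\mathcal T^\circ$ by an equality probe, an edge probe for every role, and a path probe for every transitive role of $\mathcal T$. Give each probe the single source $a$. Let $\varphi_{R,b}$ say that $b$ is marked by the edge probe of $R$ or by the path probe of a transitive $S\sqsubseteq^*R$. Let $\varphi$ be the conjunction of:

- all $\varphi_{R,b}$ with $\mathcal K\models R(a,b)$;
- all statements that the equality probe marks $b$, for $\mathcal K\models a\approx b$.

By the second property of $\mathcal T^\circ$, the formula $\varphi$ holds in every model of $(\mathcal T^\circ,\mathcal A)$. By (1), $\mathcal A\cup\mathcal D_\varphi$ is inconsistent. It has $O(n)$ individuals, so Proposition 5.1 selects $O(n)$ assertions of $\mathcal A$ that still force $\varphi$. Retain these too.

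Let $\mathcal M$ be the set of assertions retained for all $a\in\mathbf S$. It has size $O(|\mathbf S|\,n)$ and preserves the class assertions. Suppose that $\mathcal K\models R(a,b)$. If $\mathcal K\models a\approx b$, then $\mathcal M$ entails both $a\approx b$ and $R(a,a)$, and hence $R(a,b)$.

Otherwise, take a model of $(\mathcal T^\circ,\mathcal M)$ that is generic for all $n$ individuals, and turn it into a forest model by (M2). In it $a\neq b$ and $\varphi_{R,b}$ holds. So there is an $R$-edge from $a$ to $b$, or a nonempty $S$-path for a transitive $S\sqsubseteq^*R$. A shortest such path visits only named elements. By genericity all the edges involved are entailed, so $(\mathcal T,\mathcal M)\models R(a,b)$. Thus $\mathcal M$ is a module.

Now apply this result to a minimal module in place of $\mathcal A$. A module of a module is a module, so the minimal module itself satisfies the bound. This proves part 2.

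For part 1, use the following procedure, deciding every test by Proposition 5.2.

1. If $\mathcal A$ is inconsistent, go through its assertions once and delete each one whose removal leaves an inconsistent ABox.
2. Otherwise, list the $O(|\mathbf S|\,n)$ entailed assertions about $\mathbf S$ by refutation tests. Go through $\mathcal A$ once and delete each assertion whose removal leaves all of them entailed.

The procedure makes polynomially many tests. By monotonicity, its result is a minimal module. ∎

## 6. Related Work

The closest work is that of Xu et al. (2013), from which we take modules and module-essentiality. It builds on ABox partitioning (Guo and Heflin, 2006) and on the $\mathcal{SHI}$ modularization of Wandelt and Möller (2012).

Their test for number restrictions counts named neighbors, which can miss an interaction with anonymous ones. For example, take
$$\mathcal T=\{{\geq}2\,R.\top\sqsubseteq D,\ \ A\sqsubseteq\exists R.B,\ \ B\sqcap C\sqsubseteq\bot\},\qquad\mathcal A=\{A(a),R(a,b),C(b)\}.$$
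The assertion $C(b)$ is needed for $D(a)$. The test as stated omits it, because $a$ has only one named $R$-neighbor. Section 5 works with models and so covers such cases.

Zhou et al. (2015) and Armas Romero et al. (2016) extract relevant fragments by tracing proofs in a datalog strengthening of the ontology. Their methods apply to intractable TBoxes too, but their output need not be minimal or sparse. Ceylan et al. (2020) and Bienvenu et al. (2026) study the complexity of minimal supports and of deciding whether an assertion occurs in one. Linear bounds are folklore for Horn reasoning, 2-CNF formulas and linear equations. We know of no earlier linear bound on ABox modules that assumes only tractability.

The connection between DL reasoning and CSPs is due to Lutz and Wolter (2017) and Bienvenu et al. (2014). Lutz and Wolter also show that query evaluation in $\mathcal{ALCF}$ has no P/coNP dichotomy unless P = NP. Hernich et al. (2020) obtain one for $\mathcal{ALCHIQ}$ of depth one, with tractability required for all conjunctive queries. Our proof of (C) adapts the argument of Schaerf (1993) and of Lutz and Wolter that an unresolved disjunction causes hardness.

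The cycles of Section 4.3 generalize those in the implication graph of 2-SAT (Aspvall et al., 1979). For a single relation, Theorem 4.1 follows from the loop lemma of Barto et al. (2009). Condition (W) and the use of the Helly property come from Brady's weak consistency theorem for bounded width (Brady, 2022, Section 3.15), which builds on Barto and Kozik (2014). The balance condition lets us treat all Taylor algebras. Lemma 4.2 is standard in absorption theory, and Lemma 4.5 was suggested by Zhuk's (2024) analysis of how different kinds of reductions intersect.

## 7. Worst-Case Evaluation

The bound of Theorem 3.1 is optimal up to the constant. Let the TBox place no restriction on $R$, and assert $R(a,b)$ for all $a\in\mathbf S$ and all $n$ individuals $b$. Every module contains all $|\mathbf S|\,n$ assertions.

It is natural to ask whether tameness can be weakened to tractable instance checking. Over positive data it cannot.

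**Proposition 7.1.** *There is an $\mathcal{ALCF}$ TBox for which instance checking of concept names is in P on ABoxes without negated class assertions, but some consistent ABoxes of this kind require modules of size $\Omega(n^2)$ for one individual.*

*Proof.* Take $\top\sqsubseteq B\sqcup\forall R.B$ and, for $i=1,2$,
$$\top\sqsubseteq{\leq}1\,F_i.\top,\qquad B\sqcap\exists F_i.U_i\sqsubseteq U_i,\qquad U_i\sqsubseteq Q.$$

To check an instance, first merge individuals as functionality requires and check the inequalities. It then suffices to consider models on the remaining individuals with the asserted edges. In these, $B$ contains its asserted members and covers the $R$-edges, and $U_1,U_2,Q$ are interpreted minimally.

Such a model satisfies $U_i(a)$ iff the unique $F_i$-path from $a$ reaches an asserted member of $U_i$ with all earlier vertices in $B$. Hence, if there is a countermodel, there is one that omits at most two individuals from $B$. These can be enumerated in polynomial time.

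For the lower bound, take an $F_1$-path $a,x_1,\dots,x_m,z$ and an $F_2$-path $a,y_1,\dots,y_m,z$. Add $B(a)$, $U_1(z)$, $U_2(z)$ and all assertions $R(x_i,y_j)$. This ABox is consistent and has $2m+2$ individuals.

In every model, $B$ contains all the $x_i$ or all the $y_j$, so $Q(a)$ is entailed. If $R(x_i,y_j)$ is removed, omitting exactly $x_i$ and $y_j$ from $B$ gives a model without $Q(a)$. Every module for $\{a\}$ therefore contains all $m^2$ assertions $R(x_i,y_j)$. ∎

## 8. Discussion and Outlook

For a fixed tame $\mathcal{SHIQ}$ TBox, modules can be extracted in polynomial time with no redundant assertion and with optimal worst-case size. The TBox may use disjunction, transitive roles and number restrictions.

The guarantee has limits. It does not cover TBoxes with NP-hard consistency, where syntactic and datalog-based approximations remain useful. The extraction performs reasoning, and the constant from our proof is at least doubly exponential in the TBox in the worst case. We have not implemented the procedure. In practice it could follow any correct cheaper extractor, since a module of a module is again a module.

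Two questions remain open. Is tameness decidable for $\mathcal{SHIQ}$? And in the presence of at-most restrictions, does the linear bound already follow when consistency for $\mathcal T^+$ is not NP-hard, as it does for $\mathcal{SHI}$?
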